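# Exactly Fair Monitoring-by-Betting on a Single Data Stream via Silent Swaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Monitors for unstructured data gain sensitivity by learning a witness function from the stream and betting on it. Their false-alarm guarantees rest on centering each bet at its pre-change mean, which is unknown. Estimating that mean from a reused calibration set gives only approximate fairness, and the existing guarantee forbids the bettor to see its own returns. We show that the bets can be centered *exactly*. Our game holds a buffer of $m$ observations, quotes noisy buffer means, and occasionally displays a buffered observation in place of the new one, as decided by a Metropolis step. Its returns are martingale differences for every $m$, every pre-change law and every bettor, including one that sees its wealth, over an unlimited horizon. A variant gives i.i.d. uniform p-values for arbitrary online-learned scores. At any fixed pricing accuracy, only an $O(m^{-1/2})$ fraction of rounds is affected, and a buffer polylogarithmic in the run length matches the first-order delay of the game with known pre-change law. We prove that the rate $m^{-1/2}$ is optimal. Without calibration data, $T$ exactly centered rounds require displacing $\Theta(T^{2/3})$ observations. If displacements are announced, the cost is $\Theta(T)$.

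## 1 Introduction

A stream of text or images can shift in too many ways for a monitoring metric to be chosen in advance. Zhou et al. [1] therefore cast monitoring as a game. At time $t$, a bettor proposes a witness $f_t$ learned from earlier observations. Ideally it is paid

$$r_t^\circ=f_t(X_t)-Pf_t,\qquad Pf=\int f\,dP, \tag{1}$$

where $P$ is the pre-change law. No strategy profits in expectation before a change, so the bettor's wealth yields an e-detector [2].

Because $P$ is unknown, [1] replaces $Pf_t$ by an average over $m$ calibration points. The average run length to a false alarm ($\mathrm{ARL}_0$) is then controlled in the limit $m\to\infty$, for witnesses in a Glivenko–Cantelli class. The bettor also may not use its past returns, since they reveal the calibration averages. This excludes a person or an LLM agent who watches the monitoring chart and revises a hypothesis accordingly.

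This paper asks: *can the game be made exactly fair on a single stream, while the bettor watches both the data and its own wealth?*

Known results suggest that it cannot. In the filtration of the data, every test supermartingale for the i.i.d. hypothesis is nonincreasing [3, 4]. Conformal martingales avoid this by removing the data from the filtration [5]. Two-sample games avoid it by spending a fresh reference point in every round [6, 7].

We show that a small change to the rules suffices.

> **Exact-Monitoring-Game.** At each time $t$:
> 1. The bettor submits a witness and a stake, using everything published so far.
> 2. The house receives $X_t$ and displays $Y_t$. Usually $Y_t=X_t$. Occasionally, without saying so, the house stores $X_t$ and displays a stored observation instead.
> 3. The house pays $f_t(Y_t)$ minus a noisy estimate of $Pf_t$.

Feedback biases the stored observations from the bettor's point of view. We choose the swaps so that the displayed observation carries exactly the same bias as the price, and the two cancel. Our contributions are as follows.

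- **Exact validity.** The returns have conditional mean zero for every buffer size and every bettor (Theorem 1).
- **Closeness to the idealized game.** Swaps are rare and the returns track (1), however long the game has run. Detection speed therefore carries over from the idealized game (Theorem 2 and Corollary 1).
- **Optimality.** At fixed accuracy, no exactly centered game displaces fewer observations, up to a constant factor (Theorem 3). Any sublinear cost requires the swaps to be silent (Theorem 4).

## 2 Related work

**Monitoring with a reference set.** The closest work is [1]. Shaer et al. [8] and Liu et al. [9] obtain finite-sample guarantees by charging each bet for the width of a confidence band. Their score is fixed in advance, and their wealth is a supermartingale on the event that the band holds. Our game allows the witness to change arbitrarily, and it has no charge and no exceptional event.

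**Martingales in reduced filtrations.** Conformal test martingales [5] are exact, but their scores cannot be arbitrary functions of the ordered past. Bhattacharyya and Ramdas [10] attain first-order optimal delay with a particular score learned from earlier conformal ranks. Pairwise betting [11] reveals all the data, but an abrupt change affects at most one of its pairs. Vovk [4] studies why testing requires forgetting part of the data. To our knowledge, no earlier construction gives an exact martingale that tracks (1) while an arbitrary learner sees almost every observation on arrival, short of using a linear supply of reference data. Our lower bounds quantify how much must be concealed.

**Holdout reuse and unlearning.** Adaptive data analysis uses noise to keep the bias of a reused holdout small [12]. A fixed holdout supports only about $m^2$ queries in the worst case [13], and longer use requires new samples [14]. Here we need the conditional bias to be zero. Our binomial quote resembles the mechanism of Blanc [15], and our accuracy proof uses the stability and mutual information arguments of [16–18]. Ullah et al. [19] use rejection sampling for exact unlearning, keeping a noisy transcript consistent with an edited dataset. We use a related edit, in the form of a Metropolis move [20], to make a new observation stand in for an old one.

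## 3 The Exact Monitoring Game

Observations take values in a standard Borel space $\mathcal X$ and are independent. The calibration points $Z_1,\dots,Z_m$ and the observations $X_1,\dots,X_{\tau^*}$ have law $P$. Later observations have law $Q$. The null hypothesis $H_0$ is $\tau^*=\infty$. All proofs are in Appendix A.

### 3.1 Houses and bettors

A *house* is a randomized online rule that knows none of $P$, $Q$ and $\tau^*$. In round $t$ it receives a witness $f_t:\mathcal X\to[0,1]$ and the observation $X_t$. It publishes a return $r_t$ and a display $Y_t\in\mathcal X\cup\{\bot\}$, where $\bot$ is a blank. Round $t$ is *displaced* if $Y_t\ne X_t$.

Let $\mathcal F_t$ be generated by everything published through round $t$ and by the bettor's seed $\omega$, which is independent of the data and of the house's coins. A *bettor* is any measurable rule that chooses $f_t$ and a stake $\lambda_t\in[0,1/2]$ from $\mathcal F_{t-1}$. It may know $P$ and the house's algorithm.

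**Definition 1.** A house is *centered* if $\mathbb E_{H_0}[r_t\mid\mathcal F_{t-1}]=0$ for every $P$, every bettor and every $t$. It is *safe* if the same holds with $\le$ in place of $=$.

Safety is the martingale requirement of [1, Assumption 1]. As in that paper, we monitor the Shiryaev–Roberts (SR) statistic at a level $\alpha\in(0,1)$:

$$M_0=0,\qquad M_t=(1+M_{t-1})(1+\lambda_tr_t),\qquad \tau=\inf\{t:M_t\ge1/\alpha\}. \tag{2}$$

### 3.2 A dealer for the shuffled game

Consider first a *dealer* who keeps $m$ observations in a buffer. In each round it displays a uniformly chosen one, prices the bet at the buffer mean, and refills the buffer from the stream. As in betting on samples from a finite population [21], the random draw alone makes this game fair. It stays fair after a change, so it detects nothing.

The dealer also stays fair if it adds unbiased noise to the price. Fix an integer $k\ge1$. Given a mean $u\in[0,1]$, define the *quote*

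$$a=\frac{2B}{k}-\frac12,\qquad B\sim\mathrm{Binomial}\Big(k,\frac{1+2u}{4}\Big), \tag{3}$$

and write $q(a\mid u)$ for its probability mass function. The quote lies in $[-1/2,3/2]$, has mean $u$, and has variance at most $1/k$.

With this noise, past quotes say little about any one buffered observation. The observation about to be dealt could almost as plausibly have been the one that just arrived. The next construction uses this to exchange the two.

### 3.3 Exact e-detectors for the real-time game

The house keeps a private list $w$, initialized by $w_{i-m}=Z_i$ for $1\le i\le m$. The buffer in round $s$ is a set $I_s$ of $m$ indices, starting from $I_1=\{1-m,\dots,0\}$. Put $g_s=f_s$ and

$$u_s(w)=\frac1m\sum_{i\in I_s}g_s(w_i).$$

> **Swap-House.** At time $t$, after receiving $f_t$:
> 1. Append $w_t=X_t$. Draw $J_t$ uniformly from $I_t$.
> 2. Let $w'$ be $w$ with entries $J_t$ and $t$ exchanged. Replace $w$ by $w'$ with probability
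> $$\min\Big\{1,\ \prod_{s<t}\frac{q(a_s\mid u_s(w'))}{q(a_s\mid u_s(w))}\Big\}.$$
> 3. Display $Y_t=w_{J_t}$. Draw and publish $a_t\sim q(\cdot\mid u_t(w))$, and pay $r_t=f_t(Y_t)-a_t$. Set $I_{t+1}=(I_t\setminus\{J_t\})\cup\{t\}$.

The dealer is this algorithm without Step 2. When the exchange is accepted, $X_t$ is displayed and the stored observations are the same as before, with one of them relabeled. When it is rejected, a stored observation is displayed and $X_t$ takes its place.

Only rounds $s$ with $J_t\in I_s$ contribute to the product, and there are fewer than $m$ of them on average. With the values $u_s(w)$ cached, a round costs $O(m)$ witness evaluations in expectation. The bettor is never rerun.

The house also has a *rank mode*. It draws an independent $V_t\sim\mathrm{Unif}[0,1]$, publishes it with $Y_t$, and uses

$$g_t(x)=\mathbf 1\{f_t(x)>f_t(Y_t)\}+V_t\mathbf 1\{f_t(x)=f_t(Y_t)\}.$$

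Here $q(\cdot\mid u)$ is the density of $N(u,1/(4k))$. In place of a return, the house reports the p-value $p_t=\operatorname{dist}(a_t,2\mathbb Z)$.

**Theorem 1 (Exact validity).** *Under $H_0$, the following hold for all $m,k\ge1$, every $P$ and every bettor.*

1. *Swap-House is centered, and $Y_1,Y_2,\dots$ are i.i.d. with law $P$.*
2. *The process $M_t-t$ is an $(\mathcal F_t)$-martingale, so $M$ is an e-detector. Moreover,*
$$\frac1\alpha\le\mathrm{ARL}_0\le\frac74\Big(1+\frac1\alpha\Big),$$
*and $\mathbb P(\tau\le\sigma)\le\alpha\,\mathbb E\sigma$ for every $(\mathcal F_t)$-stopping time $\sigma$.*
3. *In rank mode, $p_t$ is uniform on $[0,1]$ and independent of $\mathcal F_{t-1}$.*

The stopping-time inequality controls early false alarms, which an ARL bound alone does not [22]. Part 3 lets any betting rule for conformal p-values be combined with any online learner.

Validity would be of little use if the game no longer resembled (1). The next theorem shows that it does. Let $n_t=\max\{t-\tau^*,1\}$, so that $n_t=1$ under $H_0$, and put

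$$\varepsilon_n=\frac1{\sqrt k}+8\sqrt{\frac{kn}{m}}.$$

**Theorem 2 (Closeness to the idealized game).** *For every $P$, $Q$, $\tau^*\ge0$, bettor and time $t$,*

$$\mathbb P(Y_t\ne X_t)\le\sqrt{\frac km}+\frac{4kn_t}{m},\qquad \mathbb E|r_t-r_t^\circ|\le\varepsilon_{n_t}.$$

*In rank mode the same bounds hold with $|p_t-p_t^\circ|$ in place of $|r_t-r_t^\circ|$, where $p_t^\circ=P\{f_t>f_t(X_t)\}+V_tP\{f_t=f_t(X_t)\}$.*

The bounds do not depend on the length of the pre-change period or on the complexity of the witnesses. Thus no amount of feedback wears out the buffer.

To compare detection speeds, let $M^\circ$ follow recursion (2) with the same bets and the idealized returns, starting from $M^\circ_{\tau^*}=0$.

**Corollary 1 (Detection speed).** *Let $\tau^*<\infty$, $n\ge1$ and $x>0$. With probability at least $1-2n\varepsilon_n/x$,*

$$M_t\ge e^{-x}M_t^\circ\qquad\text{for all }\tau^*<t\le\tau^*+n.$$

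*Suppose also that the bettor uses only its seed and the displayed observations. Then $M^\circ$ may instead be computed from a coupled run of that bettor in the idealized game, on a stream with law $P^{\tau^*}\times Q^\infty$. This adds at most $n\sqrt{k/m}+4kn^2/m$ to the failure probability.*

For example, consider any bettor of the kind allowed in [1]. Suppose its idealized statistic reaches $e^y$ within $(1+o(1))y/\kappa$ post-change rounds, with probability tending to one as $y\to\infty$, for some $\kappa>0$. Let $\alpha\to0$ and $m/\log^2(1/\alpha)\to\infty$, and take

$$n=\lceil2\log(1/\alpha)/\kappa\rceil,\qquad k=\lceil\sqrt m/n\rceil,\qquad x=n\sqrt{\varepsilon_n}.$$

Then $x=o(\log(1/\alpha))$ and the failure probability vanishes. Hence $M$ reaches $1/\alpha$ within $(1+o(1))\log(1/\alpha)/\kappa$ post-change rounds, with probability tending to one. If the growth hypothesis holds for the bets actually placed, then $m/\log(1/\alpha)\to\infty$ suffices, with $k=\lceil\sqrt{m/n}\rceil$.

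The buffer can also be drawn from the stream itself.

**Corollary 2 (No calibration set).** *For each $k$, there is a centered house that uses no calibration data and has the following properties under $H_0$, for every $P$, bettor and $T$. The expected number of displaced rounds up to $T$ is $O(\sqrt k\,T^{2/3})$, and*

$$\frac1T\sum_{t\le T}\mathbb E|r_t-r_t^\circ|\le k^{-1/2}+O(\sqrt k\,T^{-1/3}).$$

## 4 Limits on exact games

Could a different house displace fewer observations? We answer this for arbitrary houses with $|r_t|\le2$. They may inspect the data and witnesses, use unlimited computation, and display synthetic items. The lower bounds use only *oblivious* bettors, which play a deterministic sequence of bets.

In this section $\mathcal X=[0,1)$, and expectations are under $H_0$ with $P$ uniform. Fix a horizon $T$, and let the house have $m\ge0$ calibration points. Call it *accurate* if, for every oblivious bettor,

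$$\frac1T\sum_{t\le T}\mathbb E|r_t-r_t^\circ|\le\frac18.$$

The *backlog* at time $t$ is the size of the symmetric difference between the set of points received, including calibration points, and the set of points displayed. Let $b$ be the supremum of the expected backlog over $0\le t\le T$ and oblivious bettors. Let $D$ be the supremum, over oblivious bettors, of the expected number of displaced rounds up to $T$.

**Theorem 3 (Optimal displacement).** *There are absolute constants $c,C>0$ such that every accurate centered house satisfies*

$$\frac DT\ge\frac{c}{\sqrt{b+1}}\quad\text{if }T\ge C(b+1),\qquad\text{and}\qquad m+D+1\ge cT^{2/3}.$$

Swap-House has $b=m$, and it is accurate for $k=256$ and large $m$. So at this accuracy, both the rate $m^{-1/2}$ in Theorem 2 and the count $T^{2/3}$ in Corollary 2 are optimal, with no logarithmic gap.

One might prefer a house that tells the bettor when an observation has been held back. That is much more expensive, even if only safety is required.

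**Theorem 4 (Announced displacement).** *There is an absolute constant $c>0$ such that every accurate safe house with $Y_t\in\{X_t,\bot\}$ for all $t$ satisfies $m+D\ge cT$.*

This covers houses that announce their swaps, since an announced substitute can be replaced by a blank. It also covers the protocol of [1], in which $D=0$. There, exact safety with visible returns requires a calibration set proportional to the horizon. The linear order is attained by pricing each round with 16 fresh calibration points.

## 5 Discussion

An unknown pre-change law does not force adaptive monitoring to be approximate. With a vanishing fraction of silent swaps, any learner can watch the stream and its own wealth inside an exactly fair game.

The guarantee requires that the bettor see the stream only through the display, without timestamps that would expose a swap. Our delay comparison holds in probability over windows short relative to $m$, and does not bound the untruncated expected delay. We report no experiments. At a size such as $m=30$, validity is exact, but the accuracy bound in Theorem 2 is uninformative.

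Two questions remain open. One is the optimal swap rate when the pricing error also tends to zero. The other is whether a house that is safe but not centered can improve on $T^{2/3}$.

## Appendix A. The Exact E-Detector Framework and Proofs

### A.1 Quotes, ages and the dealer

We treat the two modes together and write $V=(V_t)_{t\ge1}$.

**Quotes.** Each kernel $q(\cdot\mid u)$ has a positive density with respect to a fixed measure $\zeta$, either counting measure on $k+1$ points or Lebesgue measure. Each has mean $u$ and variance at most $1/k$. Let $\ell(a,u)=\log q(a\mid u)$, with dots denoting derivatives in $u$. Then

$$|\ddot\ell(a,u)|\le4k\qquad\text{for }0\le u\le1. \tag{4}$$

In the Gaussian case this is an equality. For (3), put $\pi=(1+2u)/4\in[1/4,3/4]$ and note that $-\ddot\ell=\frac14[B/\pi^2+(k-B)/(1-\pi)^2]$. The score identities and Taylor's theorem now give

$$\mathbb E_u\dot\ell(a,u)=0,\qquad \mathbb E_u\dot\ell(a,u)^2\le4k,\qquad \mathrm{KL}\big(q(\cdot\mid u)\,\|\,q(\cdot\mid v)\big)\le2k(u-v)^2. \tag{5}$$

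**Ages.** Write $i^+=\max\{i,0\}$. An index $i\in I_t$ belongs to $I_s$, for $s\le t$, exactly when $s>i^+$. So $J_t$ was in the buffer for $A_t=t-1-J_t^+$ earlier rounds.

Regard the buffer as $m$ slots, with each new index taking the slot just vacated. The slots drawn are i.i.d. uniform. Hence $\mathbb P(A_t\ge j)\le(1-1/m)^j$, and

$$\mathbb EA_t\le m-1. \tag{6}$$

**The dealer.** Let $\Sigma_t=(w_{\le t},J_{\le t},a_{\le t})$ be the state at the end of round $t$.

**Lemma 1.** *Suppose $Z_1,\dots,Z_m,X_1,\dots,X_t$ are i.i.d. with law $P$. For every bettor, the conditional law of $\Sigma_t$ given $(\omega,V)$ is the same under Swap-House and the dealer. The public transcript is the same function of $(\Sigma_t,V)$ under both.*

*Proof.* A displayed index never reenters the buffer, so its entry is never moved again. Under either house, $Y_s=w_{J_s}$ can therefore be read from any later state. This proves the second claim. It also shows that, with $(\omega,V)$ fixed, the functions $g_1,\dots,g_t$ are determined by $\Sigma_t$.

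Under the dealer, the entries of $w$ are i.i.d., the indices $J_{\le t}$ are independent of them, and the quotes are drawn sequentially. So $\Sigma_t$ has density

$$\Phi_t=\prod_{s\le t}q(a_s\mid u_s(w))$$

with respect to $P^{m+t}\otimes\mathrm{Law}(J_{\le t})\otimes\zeta^t$.

We show by induction that Swap-House has the same density. The case $t=0$ is immediate. Assume the claim for $t-1$. After Step 1 of round $t$, the variables $(w_{\le t},J_{\le t},a_{<t})$ have density $\Phi=\Phi_{t-1}$ with respect to $P^{m+t}\otimes\mathrm{Law}(J_{\le t})\otimes\zeta^{t-1}$.

Let $\iota$ exchange entries $J_t$ and $t$. It is an involution that preserves this reference measure. It fixes every earlier display and quote, and therefore fixes $g_1,\dots,g_{t-1}$. Thus the product in Step 2 equals $(\Phi\circ\iota)/\Phi$. Adding the mass that stays at a state to the mass that arrives there, the density after Step 2 is

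$$\big[\Phi-\min\{\Phi,\Phi\circ\iota\}\big]+\min\{\Phi\circ\iota,\Phi\}=\Phi.$$

Step 3 is common to the two houses, which completes the induction. ∎

### A.2 Proof of Theorem 1

All three claims concern the joint law of the seed and the transcript. By Lemma 1, it suffices to prove them for the dealer.

**Centering.** Condition on $\omega$ and $\Sigma_{t-1}$. This fixes $f_t$, the buffer and its mean $u_t(w)$. Since $J_t$ is uniform on $I_t$, both $f_t(Y_t)$ and $a_t$ have conditional mean $u_t(w)$. The tower property gives $\mathbb E[r_t\mid\mathcal F_{t-1}]=0$.

The displays are entries of an i.i.d. list, taken at distinct indices chosen independently of it. They are therefore i.i.d. with law $P$, and independent of $\omega$.

**False alarms.** Since $|r_t|\le3/2$, each factor $1+\lambda_tr_t$ lies in $[1/4,7/4]$. Centering gives $\mathbb E[M_t\mid\mathcal F_{t-1}]=1+M_{t-1}$. Hence, for every stopping time $\sigma$,

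$$\mathbb EM_{\sigma\wedge t}=\mathbb E(\sigma\wedge t).$$

Fatou's lemma yields the e-detector inequality $\mathbb EM_\sigma\le\mathbb E\sigma$. Applying the identity to $\tau\wedge\sigma$ gives $\mathbb P(\tau\le\sigma\wedge t)\le\alpha\mathbb E\sigma$.

Also $M_{\tau\wedge t}\le\frac74(1+1/\alpha)$. So $\tau$ is integrable, and bounded convergence gives $\mathbb E\tau=\mathbb EM_\tau$. Both ARL bounds follow. Letting $t\to\infty$ gives the bound on $\mathbb P(\tau\le\sigma)$.

**Rank mode.** Given $(\omega,V_{<t},\Sigma_{t-1})$, the variable $u=u_t(w)$ is the randomized rank of a uniform draw from $m$ fixed numbers. It is therefore uniform on $[0,1]$.

Write $a_t=u+\xi$, with $\xi$ independent and symmetric, and let $\epsilon$ be an independent random sign. Distance to $2\mathbb Z$ is an even function, so $p_t$ has the conditional law of $\operatorname{dist}(\epsilon u+\xi,2\mathbb Z)$. Now $\epsilon u$ is uniform modulo 2, and so is $\epsilon u+\xi$. Hence $p_t$ is conditionally uniform on $[0,1]$. ∎

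### A.3 Proof of Theorem 2

Fix $t$, and put $n=n_t$ and $\nu=t-n$. The data through time $\nu$ are i.i.d. with law $P$, and later observations are independent of $(\omega,V,\Sigma_\nu)$. By Lemma 1, we may run the dealer in rounds $1,\dots,\nu$ and Swap-House afterwards, without changing the law of any quantity in the theorem.

Let $w^0=(Z_1,\dots,Z_m,X_1,\dots,X_t)$ be the list with no exchanges. Let $\bar u_s$ be the mean from which $a_s$ was actually drawn.

**Displacement term.** Let $w$ be the list just before Step 2 of round $t$, and let $J=J_t$. The logarithm of the acceptance ratio is

$$\Lambda=\sum_{J^+<s<t}\big[\ell(a_s,u_s(w)+d_s)-\ell(a_s,u_s(w))\big],\qquad d_s=\frac{g_s(X_t)-g_s(w_J)}{m}.$$

At most $n-1$ exchanges have occurred so far. Each exchange after round $s$ alters at most one entry indexed by $I_s$. Thus $|u_s(w)-\bar u_s|\le(n-1)/m$. Since $|d_s|\le1/m$, bound (4) gives

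$$|\Lambda-N|\le\frac{4knA_t}{m^2},\qquad N=\sum_{J^+<s<t}d_s\,\dot\ell(a_s,\bar u_s).$$

Condition on $(\omega,V,J_{\le t},w^0)$. Entry $J$ is untouched in rounds $J^++1,\dots,t-1$, so each $d_s$ is determined before $a_s$ is drawn. By (5), the summands of $N$ are martingale differences with conditional variance at most $4k/m^2$. Using (6), we obtain $\mathbb EN=0$ and $\mathbb EN^2\le4k/m$.

A displaced round requires a rejection, so

$$\mathbb P(Y_t\ne X_t)\le\mathbb E(1-e^\Lambda)_+\le\mathbb E(-\Lambda)_+\le\tfrac12\mathbb E|N|+\frac{4kn}{m}\le\sqrt{\frac km}+\frac{4kn}{m}. \tag{7}$$

**Information term.** Let $U=I_{\nu+1}\setminus\{J_{\nu+1},\dots,J_t\}$ and $W=(w_i^0)_{i\in U}$. These entries are neither moved nor displayed through round $t$. Moreover $U\subseteq I_t$ and $|I_t\setminus U|\le n$. Define

$$\mathcal B=\big(\omega,\ V,\ J_{\le t},\ (w_i^0)_{i\notin U}\big).$$

Given $\mathcal B$, the entries of $W$ are i.i.d. with law $P$.

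Let $O$ consist of $a_1,\dots,a_{t-1}$ and the $n$ acceptance decisions in rounds $\nu+1,\dots,t$. Together, $\mathcal B$ and $O$ determine $Y_1,\dots,Y_t$, and hence $g_t$. We bound the conditional mutual information $\mathrm{MI}(W;O\mid\mathcal B)$.

First consider the quotes through round $\nu$, for a fixed value of $\mathcal B$. Independence of the entries and the chain rule give

$$\mathrm{MI}(W;a_{\le\nu})\le\sum_{i\in U}\mathrm{MI}(W_i;a_{\le\nu}\mid W_{-i}).$$

Given the earlier quotes, changing $W_i$ leaves $g_s$ unchanged. It moves $\bar u_s$ by at most $1/m$, and only in the $\nu-i^+$ rounds with $i\in I_s$. By (5) and the chain rule, the laws of $a_{\le\nu}$ under any two values of $W_i$ have divergence at most $2k(\nu-i^+)/m^2$. By convexity of divergence, this also bounds the $i$th summand. Averaging over $\mathcal B$ and using (6),

$$\mathrm{MI}(W;a_{\le\nu}\mid\mathcal B)\le\frac{2k}{m^2}\,\mathbb E\sum_{i\in I_{\nu+1}}(\nu-i^+)=\frac{2k}{m}\,\mathbb EA_{\nu+1}\le2k.$$

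Now reveal the rest of $O$ in time order. Each decision adds at most $\log2$. Each of the $n-1$ quotes depends on $(W,\mathcal B)$ and the past only through its mean. By (5), it adds at most $\sup_u\mathrm{KL}(q(\cdot\mid u)\|q(\cdot\mid1/2))\le k/2$. Therefore

$$\mathrm{MI}(W;O\mid\mathcal B)+\log2\le2k+\frac{(n-1)k}{2}+(n+1)\log2\le4kn. \tag{8}$$

**Pricing term.** Let $F=\sum_{i\in U}(g_t(W_i)-Pg_t)$. If $W$ and $O$ were independent given $\mathcal B$, Hoeffding's lemma would give $\mathbb Ee^{\eta|F|}\le2e^{\eta^2m/8}$ for every $\eta>0$. The Donsker–Varadhan inequality and (8) thus give, under the actual law,

$$\eta\,\mathbb E|F|\le4kn+\eta^2m/8.$$

Optimizing over $\eta$ yields $\mathbb E|F|\le\sqrt{2knm}$. Including the at most $n$ remaining buffer entries,

$$\mathbb E|\bar u_t-Pg_t|\le\sqrt{2kn/m}+n/m. \tag{9}$$

**Combining the terms.** The error $|r_t-r_t^\circ|$, or $|p_t-p_t^\circ|$ in rank mode, is at most

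$$\mathbf 1\{Y_t\ne X_t\}+|a_t-\bar u_t|+|\bar u_t-Pg_t|.$$

For rank mode, we used that $Pg_t=p_t^\circ$ when $Y_t=X_t$, and that distance to $2\mathbb Z$ is 1-Lipschitz and fixes each point of $[0,1]$.

The middle term has mean at most $k^{-1/2}$. If $kn\le m$, the bounds (7) and (9) sum to at most $(6+\sqrt2)\sqrt{kn/m}\le8\sqrt{kn/m}$. If $kn>m$, the claim holds because the error never exceeds $5/2$. ∎

### A.4 Proofs of the corollaries

**Corollary 1.** For $\lambda\in[0,1/2]$, the map $r\mapsto\log(1+\lambda r)$ is 2-Lipschitz on $[-3/2,3/2]$. By Theorem 2 and Markov's inequality,

$$2\sum_{s=\tau^*+1}^{\tau^*+n}|r_s-r_s^\circ|\le x$$

with probability at least $1-2n\varepsilon_n/x$. On this event, for $\tau^*<t\le\tau^*+n$,

$$M_t\ge\sum_{j=\tau^*+1}^t\prod_{s=j}^t(1+\lambda_sr_s)\ge e^{-x}M_t^\circ.$$

For the second claim, run the idealized game with seed $\omega$ on the stream

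$$(Y_1,\dots,Y_{\tau^*},X_{\tau^*+1},X_{\tau^*+2},\dots).$$

By the proof of Theorem 1, this stream has law $P^{\tau^*}\times Q^\infty$ and is independent of $\omega$. The two games have identical bets through round $\tau^*+n$ unless one of the $n$ post-change rounds is displaced. A union bound with (7) finishes the proof. ∎

**Corollary 2.** Divide time into epochs $2^j\le t<2^{j+1}$, for $j\ge0$. In epoch $j$, withhold the first $m_j=\lceil2^{2j/3}\rceil$ observations, displaying blanks and paying zero. Use them as the calibration set of a new Swap-House for the rest of the epoch.

Earlier history is independent of this epoch's data and coins, so it can be absorbed into the seed. Theorem 1 then shows that the house is centered.

By Theorem 2, the epoch has at most $m_j+5\cdot2^j\sqrt{k/m_j}$ displaced rounds in expectation. Its expected total error, or that of any initial part of it, exceeds $k^{-1/2}$ per round by at most $m_j+8\cdot2^j\sqrt{k/m_j}$. Both quantities are $O(\sqrt k\,2^{2j/3})$. Summing over $2^j\le T$ proves the claim. ∎

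### A.5 Proof of Theorem 3

Put $L=\lceil4096(b+1)\rceil$, and suppose $T\ge L$. Split the rounds into at most $2T/L$ consecutive blocks of length at most $L$. We construct an oblivious bettor one block at a time.

**Choosing the witness.** Consider a block $t_0<t\le t_1$, with all earlier witnesses already fixed. Let $\mu$ be the counting measure of the set received by time $t_0$, minus that of the set displayed by then. Its atoms have mass $\pm1$, and their number is the backlog.

Let $x_j$ be the $j$th binary digit of $x$. For $S\subseteq\{1,\dots,K\}$, define the Walsh function $\chi_S(x)=\prod_{j\in S}(-1)^{x_j}$. Parseval's identity gives

$$2^{-K}\sum_S(\mu\chi_S)^2=\sum_{\Delta}\mu(\Delta)^2,$$

where $\Delta$ ranges over dyadic intervals of length $2^{-K}$. The right side is at most $(m+2t_0)^2$ and converges to the backlog as $K\to\infty$. By bounded convergence, for large $K$ some nonempty deterministic $S$ satisfies

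$$\mathbb E(\mu h)^2\le b+1,\qquad h=\chi_S. \tag{10}$$

The bettor plays $f=(1+h)/2$ throughout the block. Since $Ph=0$, the idealized return is $h(X_t)/2$.

**A score identity.** Set $h(\bot)=0$. For $t_0\le t\le t_1$, define

$$S_t=\sum_{i=1}^mh(Z_i)+\sum_{s\le t}h(X_s),\qquad G_t=\mu h+\sum_{t_0<s\le t}\big(h(X_s)-h(Y_s)\big).$$

The received points are almost surely distinct, so $S_t-G_t$ is a bounded function of the displays through time $t$. Also $|G_t-G_{t-1}|\le2\cdot\mathbf 1\{Y_t\ne X_t\}$.

Let $\psi_t$ be any bounded function of the transcript before round $t$. The house is centered under each law $(1+\theta h)P$ with $|\theta|<1$. Changing measure,

$$\mathbb E\Big[\psi_tr_t\prod_{i=1}^m(1+\theta h(Z_i))\prod_{s\le t}(1+\theta h(X_s))\Big]=0.$$

The left side is a polynomial in $\theta$, and its linear coefficient gives $\mathbb E[\psi_tr_tS_t]=0$. Centering under $P$ gives $\mathbb E[\psi_tr_t(S_{t-1}-G_{t-1})]=0$. Subtracting,

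$$\mathbb E[\psi_tr_th(X_t)]=-\mathbb E[\psi_tr_tG_{t-1}]. \tag{11}$$

**Summing over a block.** Define

$$R_{t_0}=0,\qquad \psi_t=\mathbf 1\{|R_{t-1}|\le16\sqrt L\},\qquad R_t=R_{t-1}+\psi_tr_t.$$

Then $R$ is a martingale with $\mathbb ER_t^2\le4L$ and $|R_t|\le16\sqrt L+2\le18\sqrt L$. Chebyshev's inequality gives $\mathbb P(\psi_t=0)\le1/64$.

Summation by parts yields

$$\sum_{t_0<t\le t_1}\psi_tr_tG_{t-1}=G_{t_0}R_{t_1}+\sum_{t_0<s\le t_1}(G_s-G_{s-1})(R_{t_1}-R_s).$$

By (10) and Cauchy–Schwarz, the first term has expected absolute value at most $2\sqrt{L(b+1)}\le L/32$. The second has expected absolute value at most $72\sqrt L\,D'$, where $D'$ is the expected number of displaced rounds in the block. Rounds with $\psi_t=0$ contribute at most $2L/64$ to $\sum_t\mathbb E[r_th(X_t)]$. Combining these bounds with (11),

$$\sum_{t_0<t\le t_1}\mathbb E[r_th(X_t)]\le\frac L{16}+72\sqrt L\,D'.$$

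**Conclusion.** In every round, $\mathbb E[r_th(X_t)]\ge\frac12-\mathbb E|r_t-r_t^\circ|$. Summing over blocks and using accuracy,

$$\frac{3T}{8}\le\frac T8+72\sqrt L\,D.$$

Thus $D\ge T/(288\sqrt L)$. Since $L\le4097(b+1)$, this is the first claim.

For the second, each displaced round raises the backlog by at most two, and other rounds do not raise it. Hence $b+1\le2(m+D+1)$. If $T<L$, then $m+D+1$ is at least a constant multiple of $T$. Otherwise, the first claim shows that $(m+D+1)^{3/2}$ is at least a constant multiple of $T$. ∎

### A.6 Proof of Theorem 4

Let $h=1$ on $[0,1/2)$, $h=-1$ on $[1/2,1)$, and $h(\bot)=0$. The bettor always plays $(1+h)/2$. Put $P'=(1+h/2)P$ and $\eta=1/288$, and define

$$e_t=\tfrac23+\tfrac43\mathbf 1\{h(Y_t)=-1\}+\eta r_t,\qquad \bar e_t=\frac{dP}{dP'}(X_t)+\eta r_t.$$

The density ratio equals $2/3$ where $h=1$ and $2$ where $h=-1$. Since $Y_t\in\{X_t,\bot\}$ and $|r_t|\le2$, we have $0<\bar e_t/4\le e_t\le\bar e_t$, with $e_t=\bar e_t$ whenever $Y_t=X_t$.

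**Upper bound.** Under the null law $P'$, safety and the independence of $X_t$ from $\mathcal F_{t-1}$ give $\mathbb E_{P'}[\bar e_t\mid\mathcal F_{t-1}]\le1$. As $e_t\le\bar e_t$ and $e_t$ is $\mathcal F_t$-measurable, it follows that $\mathbb E_{P'}\prod_{t\le T}e_t\le1$. Changing measure on all $m+T$ observations and applying Jensen's inequality,

$$\sum_{t\le T}\mathbb E_P\log e_t\le(m+T)\,\mathrm{KL}(P\|P'). \tag{12}$$

**Lower bound.** Let $v_t=r_t(1+h(X_t)/2)$. Then $|v_t|\le3$ and

$$\log\bar e_t=\log\frac{dP}{dP'}(X_t)+\log(1+\eta v_t).$$

Since $r_t^\circ=h(X_t)/2$, accuracy gives

$$\frac1T\sum_{t\le T}\mathbb E_Pv_t\ge\frac14-\frac32\cdot\frac18=\frac1{16}.$$

Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

$$\sum_{t\le T}\mathbb E_P\log e_t\ge T\,\mathrm{KL}(P\|P')+T\Big(\frac\eta{16}-9\eta^2\Big)-D\log4.$$

Finally, $\mathrm{KL}(P\|P')=\frac12\log\frac43$. Comparing with (12) gives

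$$\frac m2\log\frac43+D\log4\ge\frac{T}{9216},$$

which proves the theorem. ∎
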